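\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathbf{S}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Hadamard Products and Matrix-based R\'enyi's Joint Entropy from $\sqrt n$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix-based R\'enyi's joint entropy of $L$ variables, which underlies their mutual information and total correlation, is a function of the spectrum of the Hadamard product $K=A_1\circ\cdots\circ A_L$ of $n\times n$ Gram matrices. Fast entropy estimators access a matrix through matrix-vector products, but a fast product with each $A_l$ does not provide one with $K$. We determine the cost of this missing step. For arbitrary positive semi-definite factors with unit diagonal, $\tO(L^3\sqrt n/\epsilon)$ products with the factors suffice to apply a $(1\pm\epsilon)$ spectral approximation of $K+I$, and $\Omega(\min\{n,\sqrt n/\epsilon\})$ are necessary already for two factors. The optimal exponent is thus $1/2$ however many factors there are. Up to factors polynomial in $L$, $1/\epsilon$ and $\log n$, the joint entropy can be estimated within $\epsilon$ from $\sqrt n$ products for all orders $\alpha\in[1,\infty]$, and from $n^{1/(1+\alpha)}$ products for $\alpha<1$. For $\alpha\ge1$, nearly linear-time products with the factors yield subquadratic total time. Conversely, every adaptive algorithm for the joint entropy or mutual information of two nearly normalized Gram matrices needs $\Omega(n^{1/2-2/\alpha})$ products when $\alpha>4$, although a marginal entropy of integer order needs only a constant number.
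\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ost} uses of information theory in machine learning concern several variables at once. Feature selection asks how much a set of features says about a label, and the information bottleneck asks how much a representation retains about its input. The matrix-based R\'enyi's entropy \cite{giraldo} and its multivariate extension \cite{yu} answer such questions from samples, without density estimation. Each variable is represented by a Gram matrix, a tuple of variables by the Hadamard product of these matrices, and entropy is read from the eigenvalues.

Computing all eigenvalues is too expensive for large sample sizes $n$. Gong, Dong, Yu and Dong \cite{gong} replaced this step by randomized trace estimators that use the matrix only through matrix-vector products, so that any structure in the matrix can be exploited. They left lower bounds as an open problem. Dong, Gong, Yu and Li \cite{dong} improved the dependence on the accuracy and proved a query lower bound that is nearly linear in $1/\epsilon$ and does not grow with $n$. Both works handle joint entropy by running the same estimators on the Hadamard product. This presupposes a way to multiply by that product. The structure of the factors is usually lost in it: ranks multiply, and two matrices that are Toeplitz or block low-rank in different orderings of the samples have no common format.

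To our knowledge, no worst-case method was known that improves polynomially on reading all $n$ columns of every factor. The closest work is that of Gardner \emph{et al.}~\cite{skip}, who replace each factor by a low-rank Lanczos approximation and so rely on the factors having low numerical rank. Tensor sketches \cite{ahle} need explicit feature maps, and their output must have rank $n$ when $K$ is close to the identity. Methods based on density estimation use the geometry of particular kernels, and assume non-negative vectors \cite{shah} or a nearly sparse matrix \cite{indyk}.

We treat the factors as black boxes, assume only that they are positive semi-definite (PSD) with bounded diagonal, and call a product $A_lv$ a \emph{query}. The results are as follows, with factors polynomial in $L$, $1/\epsilon$ and $\log n$ omitted in the second and third items.
\begin{itemize}
\item A spectral approximation of $K+I$ can be built and applied with $\tO(L^3\sqrt n/\epsilon)$ queries (Theorem~\ref{th:main}). The dependence on both $n$ and $\epsilon$ is optimal up to logarithms (Theorem~\ref{th:lowprod}).
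\item Joint entropy, mutual information and total correlation need a sublinear number of queries at every order: $\sqrt n$ for $\alpha\ge1$ and $n^{1/(1+\alpha)}$ for $\alpha<1$ (Theorem~\ref{th:entropy}).
\item If queries take nearly linear time and $\alpha\ge1$, the total time has an exponent arbitrarily close to $3/2$ for two variables. With fast matrix multiplication it is below $2$ by an absolute constant for any number of variables (Theorems~\ref{th:time} and~\ref{th:entropy}).
\item Joint entropy and mutual information of order $\alpha>4$ require $\Omega(n^{1/2-2/\alpha})$ queries, even with adaptivity and infinite precision (Theorem~\ref{th:lowent}). Hence $1/2$ is the optimal exponent over the range $\alpha\ge1$, and mutual information can be polynomially harder than the marginal entropies.
\end{itemize}
We do not determine the exact exponent for an individual finite order. All algorithms are analyzed in exact real arithmetic.

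\section{Preliminaries}
We measure entropy in nats and write $\|\cdot\|$ for the Euclidean and spectral norms.

\begin{definition}[\cite{giraldo,yu}]
For a nonzero PSD matrix $K\in\R^{n\times n}$ and $\alpha>0$, put $\|K\|_\alpha=(\tr K^\alpha)^{1/\alpha}$. The matrix-based R\'enyi's entropy is
\begin{equation}\label{eq:def}
\Ent_\alpha(K)=\frac{1}{1-\alpha}\ln\tr\Big[\Big(\frac{K}{\tr K}\Big)^{\alpha}\Big]=\frac{\alpha}{\alpha-1}\ln\frac{\tr K}{\|K\|_\alpha},
\end{equation}
extended by continuity to $\alpha=1$ and $\alpha=\infty$. The joint entropy of Gram matrices $A_1,\dots,A_L$ is $\Ent_\alpha(K)$ for $K=A_1\circ\cdots\circ A_L$. Their total correlation is $\sum_l\Ent_\alpha(A_l)-\Ent_\alpha(K)$, which for $L=2$ is the mutual information. Mutual information between two groups of variables is defined by first taking the Hadamard product within each group.
\end{definition}

A PSD matrix is \emph{bounded} if its diagonal entries are at most $1$, and \emph{normalized} if they equal $1$. A family $A_1,\dots,A_L$ is \emph{admissible} if its members are bounded and $\tr K\ge n/2$. Every normalized family is admissible. We assume $n\ge3$.

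\begin{definition}
A PSD matrix $\tilde K$ is an \emph{$(\epsilon,t)$-approximation} of $K$ if
\[
(1-\epsilon)(K+tI)\preceq\tilde K+tI\preceq(1+\epsilon)(K+tI).
\]
\end{definition}
The average eigenvalue of a normalized matrix is $1$, so $t=1$ is the scale that resolves the bulk of the spectrum. Throughout, $\epsilon,\delta\in(0,1)$. The notation $\tO$ hides logarithms of all parameters, and $O^*$ also hides factors polynomial in $L$ and $1/\epsilon$.

Let $D_z$ be the diagonal matrix of a vector $z$, so that $X\circ zz^\top=D_zXD_z$. The Schur product theorem gives, for bounded $C$,
\begin{equation}\label{eq:schur}
0\preceq X\preceq\tau I\quad\Longrightarrow\quad0\preceq X\circ C\preceq\tau I .
\end{equation}
We use the following three known estimates.

\begin{lemma}\label{le:known}
\begin{enumerate}
\item[(a)] \cite{roosta} For PSD $X$ and $s\ge8\epsilon^{-2}\ln(2/\delta)$ independent standard Gaussian vectors $g_i$, the mean of the $g_i^\top Xg_i$ lies in $(1\pm\epsilon)\tr X$ with probability at least $1-\delta$.
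\item[(b)] \cite{tropp} For independent centered symmetric $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\E Y_i^2\|\le v$, we have $\Pr(\|\sum_iY_i\|\ge x)\le2n\exp(-x^2/(2v+2Rx/3))$.
\item[(c)] \cite{ds} An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+x$ with probability at least $1-e^{-x^2/2}$.
\end{enumerate}
\end{lemma}

Our summands are unbounded, so we need (b) in a moment form.

\begin{lemma}\label{le:sample}
Let $M\succ0$ and let $X_1,\dots,X_s$ be independent random PSD matrices with $\sum_i\E X_i\preceq M$. Put $\xi_i=\|M^{-1/2}X_iM^{-1/2}\|$. If $k\ge\ln(2ns/\delta)$ is an integer and $(\E\xi_i^k)^{1/k}\le\epsilon^2/(30k)$ for all $i$, then with probability at least $1-2\delta$,
\[
-\epsilon M\preceq\sum_i(X_i-\E X_i)\preceq\epsilon M .
\]
\end{lemma}
\begin{proof}
By congruence assume $M=I$. With $\eta=\epsilon^2/(10k)$ we have $\sum_i\E(\xi_i/\eta)^k\le s3^{-k}\le\delta$. So the truncations $X_i'=X_i\mathbf 1\{\xi_i\le\eta\}$ all equal $X_i$ with probability at least $1-\delta$, and $\|\sum_i\E(X_i-X_i')\|\le\eta\delta\le\epsilon/2$. Lemma~\ref{le:known}(b) applies to $X_i'-\E X_i'$ with $R=v=\eta$. For $x=\epsilon/2$ it gives failure probability at most $2ne^{-k}\le\delta$.
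\end{proof}

In the algorithms, $k$ is an integer of logarithmic size, large enough for every use of Lemma~\ref{le:sample}. Such a choice exists because the number of summands is always polynomial in $k$ and the other parameters. Union bounds are absorbed by rescaling $\delta$.

\section{Approximating Hadamard Products: A Multilevel Randomized Approach}
If $\E zz^\top=C$, then $D_zXD_z$ is an unbiased estimator of $X\circ C$ that can be applied with one product with $X$. Its average is the masked sample covariance studied in \cite{cgt}. The number of samples required grows with $\|X\|$, so we first reduce the norms of the factors. We then produce the vectors $z$ from queries alone.

\subsection{Nystr\"om Deflation}
Removing a low-rank part before sampling is familiar from trace estimation \cite{hutchpp}. The next lemma is a standard property of the Nystr\"om method, and the proof follows \cite{musco}.

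\begin{lemma}\label{le:nys}
Let $A$ be bounded and $\tau>0$. Let $\Omega$ have $r=\lceil240k^2D\rceil$ independent columns, which are either
\begin{enumerate}
\item[(a)] $\sqrt n\,e_i$ for uniformly random $i$, with $D=n/\tau$, or
\item[(b)] standard Gaussian, with $D\ge\tr[A(A+\tau I)^{-1}]$.
\end{enumerate}
The matrix $H=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$ is determined by $r$ queries, and with probability at least $1-2\delta$,
\begin{equation}\label{eq:defl}
0\preceq H\preceq A\preceq H+\tau I .
\end{equation}
\end{lemma}
\begin{proof}
For the columns $w_i$ of $\Omega$, take $X_i=A^{1/2}w_iw_i^\top A^{1/2}/r$ and $M=A+\tau I$. Then $\xi_i=w_i^\top AM^{-1}w_i/r$. This is at most $D/r$ in case (a). In case (b), Minkowski's inequality and the Gaussian moment bound $\E g^{2k}\le(2k)^k$ give $(\E\xi_i^k)^{1/k}\le2kD/r$. Lemma~\ref{le:sample} with $\epsilon=1/2$ yields $A\preceq2\sum_iX_i+\tau I$. Let $P$ project onto the orthogonal complement of the range of $A^{1/2}\Omega$. Then $PX_iP=0$, so $PAP\preceq\tau I$. Finally, $A-H=A^{1/2}PA^{1/2}$ has the same eigenvalues as $PAP$.
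\end{proof}

\subsection{Taylor Series Square Roots}
To sample with covariance $A$ we need a square root of the residual $R=A-H$. The binomial series, used for matrix powers in \cite{gong}, has a feature that is essential here: it approaches the square root monotonically.

\begin{lemma}\label{le:taylor}
Let $c_j=\binom{2j}{j}4^{-j}$ and $f_m(x)=\tau^{-1/2}x\sum_{j=0}^{m-1}c_j(1-x/\tau)^j$, a polynomial of degree $m\ge1$. On $[0,\tau]$,
\[
0\le f_1\le f_2\le\cdots\le\sqrt x\qquad\text{and}\qquad x-f_m(x)^2\le\tau/m .
\]
\end{lemma}
\begin{proof}
For $y=x/\tau\in(0,1]$ we have $\sum_jc_j(1-y)^j=y^{-1/2}$, which gives the first claim. Since $c_{j+m}\le c_j$, the tail satisfies $\sqrt x-f_m(x)\le(1-y)^m\sqrt x$. Hence $x-f_m(x)^2\le2\tau ye^{-my}\le\tau/m$.
\end{proof}

Given matrices $H_l$ that satisfy \eqref{eq:defl} for $A_l$, define
\[
A_{l,-1}=H_l,\qquad A_{l,b}=H_l+f_{2^b}(A_l-H_l)^2,\qquad\Delta_{l,b}=A_{l,b}-A_{l,b-1}\qquad(b\ge0).
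\]
By Lemma~\ref{le:taylor},
\begin{equation}\label{eq:levels}
0\preceq\Delta_{l,b}\preceq2^{1-b}\tau I,\qquad0\preceq A_l-A_{l,b}\preceq2^{-b}\tau I .
\end{equation}
In particular every $A_{l,b}$ is bounded. A sample of $N(0,A_{l,b})$ is the sum of a sample of $N(0,H_l)$ and $f_{2^b}(A_l-H_l)g$, with $g$ standard Gaussian. Such a sample costs $O(2^b)$ queries, and so does a product with $\Delta_{l,b}$.

\subsection{Random Vectors for Many Factors}
The entrywise product of independent Gaussian vectors has the right covariance, but its higher moments grow exponentially with $L$. We avoid this by multiplying small random matrices in place of scalars, as in tensor-train random projections \cite{tt}.

\begin{lemma}\label{le:tt}
Let $C_1,\dots,C_J$ be bounded, with $J\le L$. From $(kL)^2$ independent samples of each $N(0,C_j)$ and $O(nk^2L^3)$ further operations, one can form a vector $z$ with
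\[
\E zz^\top=C_1\circ\cdots\circ C_J,\qquad(\E\|z\|_\infty^{2k})^{1/k}\le15k .
\]
\end{lemma}
\begin{proof}
For $J=0$ take the all-ones vector. Otherwise let $p=kL$ and draw $g_{jab}\sim N(0,C_j)$ for $1\le a,b\le p$. Let $W_j(i)$ be the $p\times p$ matrix with entries $g_{jab}(i)/\sqrt p$, and put
\[
z_i=\sqrt p\;e_1^\top W_1(i)\cdots W_J(i)e_1 .
\]
Expanding the product writes $z$ as a sum over $p^{J-1}$ index paths. Distinct paths are uncorrelated and each has covariance $p^{1-J}C_1\circ\cdots\circ C_J$, which proves the first claim.

For fixed $i$, the matrices $W_j(i)$ are independent, and each has i.i.d.\ centered Gaussian entries of variance at most $1/p$. So $z_i^2$ is stochastically dominated by a $\chi_1^2$ variable times $J-1$ independent copies of $\chi_p^2/p$. Since $\E(\chi_p^2/p)^k=\prod_{a<k}(1+2a/p)\le e^{k/L}$, we get $\E z_i^{2k}\le(2ek)^k$. Sum over $i$ and use $n\le e^k$ and $2e^2<15$.
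\end{proof}

\subsection{Multilevel Approximation}
Put $K_b=A_{1,b}\circ\cdots\circ A_{L,b}$ and
\[
C_{l,b}=A_{1,b}\circ\cdots\circ A_{l-1,b}\circ A_{l+1,b-1}\circ\cdots\circ A_{L,b-1}.
\]
Raising one factor by one level at a time gives the identity
\begin{equation}\label{eq:tel}
K_B=K_{-1}+\sum_{b=0}^B\sum_{l=1}^L\Delta_{l,b}\circ C_{l,b}.
\end{equation}
The term $K_{-1}=H_1\circ\cdots\circ H_L$ needs no further queries. A term of level $b$ costs about $2^b$ queries per sample, but it has norm $O(\tau2^{-b})$ and so needs proportionally fewer samples. This is the allocation principle of multilevel Monte Carlo \cite{giles}, and it leads to Algorithm~\ref{alg:had}.

\begin{algorithm}[ht]
\caption{Hadamard product approximation}\label{alg:had}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Query access to $A_1,\dots,A_L$, accuracy $\epsilon$, scale $t$, matrices $H_l$ satisfying \eqref{eq:defl} with threshold $\tau$.
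\STATE \textbf{Output:} An implicit matrix $\tilde K$.
\STATE If $2L\tau\le\epsilon t$, return $K_{-1}$. Otherwise set $B=\lceil\log_2(2L\tau/(\epsilon t))\rceil$.
\FOR{$b=0,\dots,B$ and $l=1,\dots,L$}
\STATE Draw $s_b=\lceil3600k^2\tau/(2^bt\epsilon^2)\rceil$ independent vectors $z(l,b,a)$ with covariance $C_{l,b}$ by Lemma~\ref{le:tt}.
\ENDFOR
\STATE \textbf{Return:} $\tilde K=K_{-1}+\sum_{b,l}\frac1{s_b}\sum_{a=1}^{s_b}D_{z(l,b,a)}\Delta_{l,b}D_{z(l,b,a)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $A_1,\dots,A_L$ be bounded and $0<t\le n$. With probability at least $1-\delta$, Algorithm~\ref{alg:had} returns an $(\epsilon,t)$-approximation of $K$. Given the $H_l$, its construction and each product $\tilde Kv$ take $\tO(L^5\tau/(t\epsilon^2))$ queries. For $\tau=\epsilon\sqrt{nt}/L^2$, the number of queries including the computation of the $H_l$ is
\[
\tO\Big(\frac{L^3}{\epsilon}\sqrt{\frac nt}\Big).
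\]
\end{theorem}
\begin{proof}
Replacing one factor at a time and using \eqref{eq:schur} shows that $0\preceq K-K_{-1}\preceq L\tau I$, which settles the case $2L\tau\le\epsilon t$. In the other case the same argument and \eqref{eq:levels} give
\begin{equation}\label{eq:bias}
0\preceq K-K_B\preceq L2^{-B}\tau I\preceq\tfrac12\epsilon tI .
\end{equation}
The summands $X=D_z\Delta_{l,b}D_z/s_b$ are independent and PSD, so $\tilde K$ is PSD. By \eqref{eq:tel}, their expectations add up to $K_B-K_{-1}\preceq M:=K+tI$. By \eqref{eq:levels} and Lemma~\ref{le:tt}, the quantity $\xi=\|M^{-1/2}XM^{-1/2}\|$ satisfies
\[
(\E\xi^k)^{1/k}\le\frac{2^{1-b}\tau}{s_bt}\cdot15k\le\frac{(\epsilon/2)^2}{30k}.
\]
Lemma~\ref{le:sample} gives $\pm(\tilde K-K_B)\preceq\frac12\epsilon M$. Together with \eqref{eq:bias}, this proves the approximation guarantee.

Level $b$ uses $Ls_b$ vectors, each built from at most $k^2L^3$ Gaussian samples at $O(2^b)$ queries apiece. Applying its summands takes $O(Ls_b2^b)$ queries. Since
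\[
s_b2^b\le3600k^2\tau/(t\epsilon^2)+2^B=O\big(k^2L\tau/(t\epsilon^2)\big),
\]
summing over $b$ gives the first count. Lemma~\ref{le:nys}(a) adds $\tO(Ln/\tau)$ queries, which gives the second.
\end{proof}

\begin{remark}
The output $\tilde K$ is one fixed matrix, so the guarantee holds for all vectors, including those chosen adaptively by an iterative method. It is generally of full rank. The levels matter for the exponent: for $t=1$, drawing all of the roughly $\tau$ samples at full accuracy would cost about $\sqrt\tau$ queries each, even with Chebyshev polynomials, and balancing $\tau^{3/2}$ against $n/\tau$ would give only $n^{3/5}$.
\end{remark}

\subsection{Running Time}
The term $K_{-1}$ is free in queries, but forming it takes quadratic time. It can be avoided.

\begin{theorem}\label{th:time}
Let $A_1,\dots,A_L$ be bounded, let each query take time at most $T$, where $T\ge n$, and let $\epsilon\le t\le n$. With probability at least $1-\delta$, an $(\epsilon,t)$-approximation can be built, and applied to any vector, in time
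\begin{enumerate}
\item[(a)] $O^*(T\sqrt{n/t})$ if $L=2$, using only classical linear algebra;
\item[(b)] $O^*(T(n/t)^{1-\gamma})$ for every $L$, where $\gamma=(3-\omega)/(\omega+1)$ and $\omega\in(2,3)$ is any number such that $h\times h$ matrices can be multiplied in time $O(h^\omega)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:time}.

\begin{remark}
The exponent $1-\gamma$ is below $0.95$ with Strassen's algorithm, below $0.82$ with the bound of \cite{alman}, and below $0.77$ with the recent bound $9/4$ on the exponent of matrix multiplication \cite{openai}. Factors with $T=\tO(n)$ include label kernels, the Laplacian kernel of a scalar feature, any stationary kernel of an integer feature with range $O(n)$, and the cosine kernel of sparse vectors. They can be mixed freely.
\end{remark}

\section{Approximating Matrix-based R\'enyi's Joint Entropy}
\subsection{Traces of Powers}
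A polynomial approximation of $x^\alpha$ on the whole spectrum of $\tilde K$ may need a degree that is a power of $n$, which would spoil the bound. We use the fact that Algorithm~\ref{alg:had} becomes cheaper as $t$ grows, and precondition each scale by the next. Recursive Chebyshev preconditioning is standard \cite{st}, and chains of regularized systems are used in this way in \cite{dersid}. Below, \emph{cost} means either queries or time.

\begin{proposition}\label{pr:trace}
Fix $\beta>1/2$. Let $0\preceq K\preceq nI$, $0<\lambda\le1$, $0<\eta\le1/2$ and $0<\alpha<\infty$. Suppose that for each $t\in[\lambda,n]$ an $(\eta,t)$-approximation $\tilde K_t$ can be built and applied at cost $M_0(\lambda/t)^\beta$, and that a vector operation costs at most $M_0(\lambda/n)^\beta$. Then, with probability at least $1-\delta$, $\tr(K+\lambda I)^\alpha$ can be estimated within a factor $e^{\pm O((1+\alpha)\eta)}$ at cost $M_0\cdot\mathrm{poly}(1+\alpha,1/\eta,\log(n/(\lambda\delta)))$.
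\end{proposition}
\begin{proof}
\emph{Preconditioners.} Let $\kappa$ be a large constant, $t_i=\lambda\kappa^i$, and $J$ the first index with $t_J\ge n$. We construct symmetric operators $Z_i$ with
\begin{equation}\label{eq:prec}
\tfrac13(K+t_iI)^{-1}\preceq Z_i\preceq3(K+t_iI)^{-1}.
\end{equation}
Take $Z_J=I/t_J$. For $i<J$ put $N_i=\tilde K_{t_i}+t_iI$. The eigenvalues of $Z_{i+1}N_i$ lie in $[1/(6\kappa),9/2]$. Chebyshev approximation provides a polynomial $p$ of degree $O(\sqrt\kappa)$ with $|xp(x)-1|\le1/2$ on this interval. Then $Z_i=p(Z_{i+1}N_i)Z_{i+1}$ is symmetric and lies between $\frac12N_i^{-1}$ and $\frac32N_i^{-1}$, which implies \eqref{eq:prec}. The cost $c_i$ of applying $Z_i$ satisfies
\[
c_i\le C\sqrt\kappa\,(c_{i+1}+M_0\kappa^{-i\beta})
\]
for an absolute constant $C$, and $c_J\le M_0\kappa^{-(J-1)\beta}$. If $\kappa$ is so large that $C\kappa^{1/2-\beta}\le1/2$, the resulting series is geometric and $c_i=O(M_0)$.

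\emph{Linear systems.} Let $M=N_0$. Its spectrum lies in $[\lambda,3n]$, and by the min-max principle $\tr M^\alpha$ is within a factor $(1\pm\eta)^\alpha$ of the target. For every $t\ge0$, one of the $Z_i$ preconditions $M+tI$ to condition number $O(\kappa)$. So a system with this matrix can be solved to relative error $\zeta$ at cost $O(M_0\log(n/(\lambda\zeta)))$.

\emph{Powers.} If $\alpha$ is an integer, apply Lemma~\ref{le:known}(a) to $M^\alpha$. Otherwise let $a=\lceil\alpha\rceil$ and $\mu=a-\alpha$, so that
\[
x^\alpha=\frac{\sin\pi\mu}{\pi}\int_0^\infty\frac{x^a}{x+t}\,t^{-\mu}\,dt .
\]
In the denominator $x+t$, replace $t$ by $0$ if $t\le\eta\lambda$, replace $x$ by $0$ if $t>3n/\eta$, and otherwise round $t$ down to the grid $\eta\lambda(1+\eta)^j$. For $x\in[\lambda,3n]$ this changes the integrand by a factor in $[1,1+\eta]$. The integral becomes a non-negative combination of $x^a$ and $\tO(1/\eta)$ functions $x^a/(x+t)$. Estimate the trace of each by Lemma~\ref{le:known}(a). A solve with relative error $\zeta$ changes $g^\top M^a(M+tI)^{-1}g$ by at most $\zeta(3n)^a\|g\|^2/(\lambda+t)$, while this form is at least $\lambda^a\|g\|^2/(\lambda+t)$. So $\zeta=\eta(\lambda/(3n))^a$ suffices.
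\end{proof}

\subsection{Joint Entropy of Every Order}
Algorithm~\ref{alg:ent} treats $\alpha\ge1$. In it, $c$ is a small absolute constant.

\begin{algorithm}[ht]
\caption{Joint entropy estimation for $\alpha\in[1,\infty]$}\label{alg:ent}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Query access to an admissible family, order $\alpha$, accuracy $\epsilon$.
\STATE \textbf{Output:} Approximation to $\Ent_\alpha(K)$.
\STATE Let $\alpha'$ be the point of $[1+\epsilon/(8\ln^2n),\ 1+2\epsilon^{-1}\ln n]$ nearest to $\alpha$.
\STATE Set $\lambda=\eta=c\epsilon^2/\ln^2n$. Compute $H_1,\dots,H_L$ by Lemma~\ref{le:nys}(a) with $\tau=\sqrt n$.
\STATE For $p\in\{1,\alpha'\}$, compute an estimate $F_p$ of $\tr(K+\lambda I)^p$ by Proposition~\ref{pr:trace}, running Algorithm~\ref{alg:had} with the same $H_l$ at all scales.
\STATE \textbf{Return:} $(\ln F_{\alpha'}-\alpha'\ln F_1)/(1-\alpha')$.
\end{algorithmic}
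\end{algorithm}

\begin{theorem}\label{th:entropy}
With probability at least $1-\delta$, the joint entropy $\Ent_\alpha(A_1\circ\cdots\circ A_L)$ can be estimated within additive error $\epsilon$
\begin{enumerate}
\item[(a)] with $O^*(\sqrt n)$ queries, for admissible families, uniformly in $\alpha\in[1,\infty]$;
\item[(b)] with $O^*(n^{1/(1+\alpha)})$ queries, for normalized families and any fixed $\alpha\in(0,1)$;
\item[(c)] in time $O^*(Tn^{1-\gamma})$, for admissible families and $\alpha\in[1,\infty]$, with $T$ and $\gamma$ as in Theorem~\ref{th:time}. For $L=2$ the time is $O^*(Tn^\beta)$ for any fixed $\beta>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first show that replacing $\alpha$ by $\alpha'$ changes the entropy by at most $\epsilon/2$. Recall that $\Ent_\alpha$ is non-increasing in $\alpha$. At the upper end of the interval use $\Ent_\infty\le\Ent_{\alpha'}\le\frac{\alpha'}{\alpha'-1}\Ent_\infty$ and $\Ent_\infty\le\ln n$. For the lower end, let $\pi_i$ be the eigenvalues of $K/\tr K$, and let $Y=-\ln\pi_i$ with probability $\pi_i$. Separating the $\pi_i$ below $n^{-2}$ shows that $\E Y^2\le8\ln^2n$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we get
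\[
\Ent_{1+h}=-h^{-1}\ln\E e^{-hY}\ge\Ent_1-4h\ln^2n ,
\]
as required.

For $p\ge1$, admissibility gives $\|K\|_p\ge n^{1/p}/2$, and so $\|K\|_p\le\|K+\lambda I\|_p\le(1+2\eta)\|K\|_p$. Thus $F_p^{1/p}=e^{\pm O(\eta)}\|K\|_p$. By \eqref{eq:def} the output differs from $\Ent_{\alpha'}(K)$ by $O(\eta\alpha'/(\alpha'-1))\le\epsilon/2$. Deflation takes $O^*(\sqrt n)$ queries. By Theorem~\ref{th:main}, Proposition~\ref{pr:trace} applies with $\beta=1$ and $M_0=\tO(L^5\tau/(\lambda\eta^2))=O^*(\sqrt n)$.

(b) If $A$ is PSD and $C$ is normalized, the eigenvalues of $A\circ C$ are majorized by those of $A$ \cite{bapat}. By concavity, $\tr A_l^\alpha\le\tr K^\alpha$. Since $x/(x+\tau)\le(x/\tau)^\alpha$,
\begin{equation}\label{eq:effdim}
\tr[A_l(A_l+\tau I)^{-1}]\le\tau^{-\alpha}\tr K^\alpha .
\end{equation}
Let $\eta=c(1-\alpha)\epsilon$ and try $\lambda=1,\frac12,\frac14,\dots$, maintaining the invariant $\tr K^\alpha\le4n\lambda^\alpha/\eta$. It holds initially because $\tr K^\alpha\le n$.

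In each round take $\tau=\lambda n^{1/(1+\alpha)}$. By \eqref{eq:effdim}, Lemma~\ref{le:nys}(b) applies with $D=4n^{1/(1+\alpha)}/\eta$. Theorem~\ref{th:main} and Proposition~\ref{pr:trace} then give $F=e^{\pm O(\eta)}\tr(K+\lambda I)^\alpha$ with $O^*(n^{1/(1+\alpha)})$ queries. If $n\lambda^\alpha>\eta F$, then $\tr K^\alpha\le2F\le4n(\lambda/2)^\alpha/\eta$, and we go to the next round. Otherwise we stop. Since
\[
0\le\tr(K+\lambda I)^\alpha-\tr K^\alpha\le n\lambda^\alpha\le\eta F,
\]
we then have $F=e^{\pm O(\eta)}\tr K^\alpha$, and $(\ln F-\alpha\ln n)/(1-\alpha)$ has error at most $\epsilon$. As $\tr K^\alpha\ge1$, there are $O(\alpha^{-1}\log(n/\eta))$ rounds.

(c) Repeat (a) with the approximations of Theorem~\ref{th:time}. Proposition~\ref{pr:trace} applies with $M_0=O^*(Tn^\beta)$, where $\beta=1-\gamma>2/3$ in general and $\beta>1/2$ is arbitrary if $L=2$.
\end{proof}

\subsection{Mutual Information and Total Correlation}
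Subfamilies of an admissible family are admissible. Mutual information is a signed sum of three joint entropies of subfamilies, and total correlation is a signed sum of $L+1$. Dividing $\epsilon$ and $\delta$ by the number of terms gives the following.

\begin{corollary}
The bounds of Theorem~\ref{th:entropy} hold for the total correlation of $L$ variables and for the mutual information between any two disjoint groups of them.
\end{corollary}

\section{Lower Bounds}
In this section $L=2$, and $A_2$ is a \emph{label kernel} known to the algorithm: its $(i,j)$ entry is $1$ if samples $i$ and $j$ are in the same class and $0$ otherwise. So $K$ consists of diagonal blocks of $A_1$. Algorithms may be randomized and adaptive, and may do unlimited computation with real numbers.

\subsection{Hadamard Products}
We encode a band of a Gaussian matrix in a single product $Kv$. The recovery of a prescribed pattern of entries from queries is studied in \cite{amsel}, and the Gaussian conditioning used below is standard \cite{ser}.

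\begin{theorem}\label{th:lowprod}
Let $n$ be sufficiently large and $\epsilon\le1/7$. There are a label kernel $A_2$ and a vector $v$ with the following property. Suppose that an algorithm, for every normalized $A_1$ with $\|K\|\le2$, outputs $y$ with $\|y-Kv\|\le\epsilon\|v\|$ with probability at least $2/3$. Then it makes at least $\frac1{40}\min\{n,\sqrt n/\epsilon\}$ queries.
\end{theorem}
\begin{proof}
Let $r=\lfloor\frac18\min\{n,\sqrt n/\epsilon\}\rfloor$ and $m=\lfloor36\epsilon^2r\rfloor+1$. Then $m\le r$ and $r(m+1)\le n$. For an $r\times r$ standard Gaussian matrix $M$, put
\[
Q=I_{2r}+\frac1{3\sqrt r}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.
\]
By Lemma~\ref{le:known}(c), $Q$ is normalized and $\|Q\|\le2$ with probability $1-o(1)$.

Form $r$ classes of $m+1$ samples, and give each sample $i$ a value $x_i\in\{1,\dots,2r\}$. In class $b$, one distinguished sample has the value $r+b$, and the others have the values $b+1,\dots,b+m$ reduced modulo $r$ to $\{1,\dots,r\}$. Let $(A_1)_{ij}=Q_{x_ix_j}$, and pad $A_1$ and $A_2$ with identity blocks. Each class gives a principal submatrix of $Q$, so $\|K\|\le2$. Let $v$ be the indicator of the distinguished samples. Then $\|v\|^2=r$, and $Kv$ contains the numbers $M_{ab}/(3\sqrt r)$ for $(a,b)$ in a set $\mathcal B$ with $m$ elements in every row and column.

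A query to $A_1$ can be answered with one product with $M$ and one with $M^\top$. Suppose that $q\le r/4$ queries are made, and reveal these products. Conditionally, $M$ is a known matrix plus $PM'P'$, where $M'$ is standard Gaussian and $P,P'$ are known orthogonal projections of rank at least $r-q$. The entries in $\mathcal B$ thus form a Gaussian vector whose covariance has norm at most $1$ and trace
\[
\sum_{(a,b)\in\mathcal B}P_{aa}P'_{bb}\ge\sum_{(a,b)\in\mathcal B}(P_{aa}+P'_{bb}-1)\ge m(r-2q)\ge mr/2 .
\]
Its squared distance from its mean has variance at most $2mr$, and so is at least $mr/4$ with probability at least $1-32/(mr)$. A ball of given radius has the largest Gaussian measure when centered at the mean \cite{anderson}, so the same holds for the distance from any estimate. Hence $\|y-Kv\|^2\ge m/36>\epsilon^2\|v\|^2$ with probability $1-o(1)$. A correct algorithm therefore has $q>r/4$.
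\end{proof}

\begin{remark}
If $\|K\|\le2$, an $(\epsilon/3,1)$-approximation satisfies $\|\tilde K-K\|\le\epsilon$. Reading the factors takes $Ln$ queries, and all-ones factors can be appended without changing $K$. So for every fixed $L\ge2$ and small $\epsilon$, Theorems~\ref{th:main} and~\ref{th:lowprod} show that applying an $(\epsilon,1)$-approximation has query complexity $\min\{n,\sqrt n/\epsilon\}$ up to logarithms.
\end{remark}

\subsection{Joint Entropy and Mutual Information}
An entropy is a single number, so it might be much cheaper than a product with $K$. We rule this out by hiding one large eigenvalue of $K$ in one class.

Let $n=m^2$, and split the samples into $m$ classes of size $m$. Let $W=XX^\top$, where $X\in\R^{n\times m}$ has independent $N(0,\Sigma)$ columns. In the \emph{null model}, $\Sigma=I$. In the \emph{planted model}, $\Sigma=I+\theta uu^\top$, where $u$ is a uniformly random unit vector supported on a uniformly random class.

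\begin{proposition}\label{pr:hide}
There is an absolute constant $c>0$ such that the following holds for large $m$ and $1\le\theta\le\sqrt m/\ln m$. If an algorithm makes at most $cm/\theta^2$ queries to $W$ and accepts with probability $p$ in the null model, then it accepts with probability at least $p-0.05$ in the planted model.
\end{proposition}

The proof is in Appendix~\ref{ap:hide}. It shows that, in a class that receives only its average share of the queries, the answers are no more useful than independent samples of $N(0,\Sigma)$, and that there are too few such samples.

\begin{theorem}\label{th:lowent}
Fix $\alpha\in(4,\infty]$ and let $n$ be a large perfect square. Any algorithm that estimates the joint entropy, or the mutual information, of every admissible pair within additive error $1$ with probability at least $2/3$ makes
\[
\Omega\big(n^{1/2-2/\alpha}\big)
\]
queries. This holds even if $A_2$ is a known label kernel and the diagonal entries of $A_1$ lie in $[1-2n^{-1/5},1]$.
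\end{theorem}
\begin{proof}
Take $\theta=300n^{1/\alpha}$, which is at most $\sqrt m/\ln m$ for large $n$. Let $A_1=W/(m(1+n^{-1/5}))$, and let $A_2$ be the label kernel of the classes. Each of the following estimates holds with probability $1-o(1)$.

We have $\max_iu_i^2=O(m^{-1}\ln n)$, and $W_{ii}$ is distributed as $\Sigma_{ii}\chi_m^2$. So in both models $W_{ii}/m=1+O(n^{-1/4}\ln n)$ for all $i$. This gives the claim about the diagonal, and $n/2\le\tr K\le n$.

In the null model, Lemma~\ref{le:known}(c) bounds the norm of every $m\times m$ class block of $X$ by $3\sqrt m$. Thus $\|K\|\le9$ and $\|K\|_\alpha\le9n^{1/\alpha}$. In the planted model, $u^\top Wu$ is distributed as $(1+\theta)\chi^2_m$, so
\[
\|K\|_\alpha\ge u^\top Ku=u^\top A_1u\ge\theta/2 .
\]
By \eqref{eq:def}, the joint entropies in the two models lie in fixed ranges separated by at least $\ln(300/36)>2.1$.

In both models $\Ent_\alpha(A_2)=\ln m$, and $\Ent_\alpha(A_1)\le\ln m$ because $A_1$ has rank $m$. In the planted model we may write $X=Z+\sqrt\theta ug^\top$ with $Z$ and $g$ standard Gaussian, so $\|X\|^2\le(1+o(1))n$ in both models. Hence $\Ent_\alpha(A_1)\ge\Ent_\infty(A_1)\ge\ln m-o(1)$, and the mutual informations are also separated by more than $2$.

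An estimate of either quantity within $1$ therefore gives a test that accepts with probability at least $2/3-o(1)$ in the null model and at most $1/3+o(1)$ in the planted model. By Proposition~\ref{pr:hide}, it makes more than $cm/\theta^2$ queries.
\end{proof}

\begin{remark}
At constant accuracy, a marginal entropy takes $O(\alpha)$ queries for integer $\alpha\ge2$ \cite{gong}, and $O(\log n)$ queries for $\alpha=\infty$ by power iteration. The joint entropy of order $\infty$ takes $\sqrt n$ queries up to logarithms, and no exponent below $1/2$ serves all integer orders. The hard instance $A_1$ is a linear kernel whose diagonal is $1-o(1)$. Theorem~\ref{th:lowent} does not cover algorithms that are promised an exactly constant diagonal or an infinitely divisible kernel.
\end{remark}

\section{Conclusion}
We have shown that the Hadamard product of normalized PSD matrices can be spectrally approximated with about $\sqrt n$ products with its factors, that the number of factors enters only polynomially, and that the exponent $1/2$ is optimal. Any fast multiplication scheme for the individual Gram matrices therefore carries over to matrix-based joint entropy, mutual information and total correlation, and a polynomial overhead is unavoidable in general. The exact exponent at a fixed finite order remains open. In particular, we have no matching lower bound for the commonly used orders $\alpha=1$ and $\alpha=2$. We have not optimized the dependence on $L$ or studied finite-precision effects.

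\appendices
\section{Proof of Theorem \ref{th:time}}\label{ap:time}
Put $\nu=n/t$, so that $1\le\nu\le n/\epsilon$. We use Lemma~\ref{le:nys}(a), always with $r=\tO(\sqrt\nu)$ columns or fewer. A pivoted Cholesky factorization of $\Omega^\top A_l\Omega$ gives, in time $O(r^3)=O^*(nr)$, a matrix $N$ with $H_l=(A_l\Omega N)(A_l\Omega N)^\top$. As $\Omega$ only selects coordinates, a product with $H_l$, a column of its factor $A_l\Omega N$, and a sample of $N(0,H_l)$ each take time $O(T+r^2)=O^*(T)$. By the count in the proof of Theorem~\ref{th:main}, everything except multiplication by $K_{-1}$ takes time
\begin{equation}\label{eq:timebase}
O^*\big(T(n/\tau+\tau/t)\big).
\end{equation}

(a) Take $\tau=\sqrt{nt}$. If $h_j$ are the columns of the factor of $H_1$, then $K_{-1}=\sum_jD_{h_j}H_2D_{h_j}$. This can be applied in time $O^*(T\sqrt\nu)$.

(b) Take $\tau=n\nu^{-\gamma}$, and note that $0<\gamma<1/3$. Then \eqref{eq:timebase} is $O^*(T\nu^{1-\gamma})$, and each $H_l$ has an explicit factor with $\tO(\nu^\gamma)$ columns. It remains to replace $K_{-1}$ by a fast PSD operator with error between $\pm\epsilon(K+tI)$, and then to halve $\epsilon$.

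Let $h=\nu^{(1+\gamma)/2}$ and $Y_1=H_1$. For $l=2,\dots,L$, obtain $Y_l$ by applying Lemma~\ref{le:nys}(a) to the bounded matrix $Y_{l-1}\circ H_l$ with threshold $th$. Every $Y_l$ has rank $\tO(\nu/h)$. The residual $E_l=Y_{l-1}\circ H_l-Y_l$ satisfies $0\preceq E_l\preceq thI$, and
\[
K_{-1}=Y_L+\sum_{l=2}^LE_l\circ H_{l+1}\circ\cdots\circ H_L .
\]
Replace $H_{l+1}\circ\cdots\circ H_L$ by the average $Z_lZ_l^\top$ of $\lceil450k^2h/\epsilon^2\rceil$ independent matrices $zz^\top$ from Lemma~\ref{le:tt}. Lemma~\ref{le:sample} with $M=K+tI$ gives the required error, exactly as in Theorem~\ref{th:main}. Drawing the vectors takes time $O^*(Th)$, and $h\le\nu^{1-\gamma}$.

Row-wise Kronecker products of the factors give $Y_{l-1}\circ H_l=U_lU_l^\top$, where $U_l$ has $\tO(\nu^{1+\gamma}/h)=\tO(h)$ columns. Then $Y_l=(U_lQ_l)(U_lQ_l)^\top$, where $Q_l$ is an orthonormal basis for the span of the sampled rows of $U_l$. Gram--Schmidt finds $Q_l$ in time $\tO(\nu^2/h)=O^*(n\sqrt\nu)$. Finally, for any $U$ and $Z$,
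\[
\big[(UU^\top\circ ZZ^\top)v\big]_i=\big[U(U^\top D_vZ)Z^\top\big]_{ii},
\]
a use of matrix multiplication familiar from multipoint evaluation \cite{nz}. So computing $U_lQ_l$ and applying $E_l\circ Z_lZ_l^\top$ each reduce to a constant number of matrix products with one dimension $n$ and two dimensions $O^*(h)$, followed by row-wise inner products. Splitting into square blocks, these take time $O^*(nh^{\omega-1})=O^*(n\nu^{1-\gamma})$, because $(1+\gamma)(\omega-1)/2=1-\gamma$. \hfill$\square$

\section{Proof of Proposition \ref{pr:hide}}\label{ap:hide}
We may assume that the algorithm is deterministic and makes exactly $q$ orthonormal queries $v_1,\dots,v_q$, with $1\le q\le cm/\theta^2$. Let $\Pi_b$ be the coordinate projection onto class $b$. The \emph{$b$-th truncation} of the algorithm stops and rejects just before any query that would make
\begin{equation}\label{eq:budget}
\sum_j\|\Pi_bv_j\|^2>100q/m .
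\end{equation}
Since $\sum_{b,j}\|\Pi_bv_j\|^2=q$, on any input at most $m/100$ truncations stop early. Their average acceptance probability in the null model is thus at least $p-0.01$. Whenever a truncation accepts, so does the algorithm. It therefore suffices to fix $b$ and show that planting in class $b$ changes the law of the transcript of the $b$-th truncation by at most $0.04$ in total variation. From now on, sums over $j$ range over the queries that this truncation makes.

\subsection{The Law of the Answers}
We use the conditioning property of Wishart matrices, as in \cite{bhsw}, with a general covariance. Let $W=XX^\top$, where $X$ has $d$ independent $N(0,\Sigma)$ columns, and fix $v$ with $\sigma^2=v^\top\Sigma v>0$. Gaussian regression gives $X=\sigma^{-2}\Sigma vw^\top+X'$. Here $w=X^\top v\sim N(0,\sigma^2I_d)$, and $X'$ is independent of $w$ with column covariance $\Sigma'=\Sigma-\sigma^{-2}\Sigma vv^\top\Sigma$. With $\rho=\|w\|$ and $y=Wv/\rho$,
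\[
y=\rho\sigma^{-2}\Sigma v+X'w/\rho,\qquad W-yy^\top=X'(I-ww^\top/\rho^2)X'^\top .
\]
So $\rho^2\sim\sigma^2\chi_d^2$, and $y\sim N(\rho\sigma^{-2}\Sigma v,\Sigma')$ given $\rho$. The residual $W-yy^\top$ annihilates $v$, is independent of $y$, and is Wishart with covariance $\Sigma'$ and $d-1$ degrees of freedom.

Apply this to the successive residuals with the vectors $v_1,v_2,\dots$. The resulting $y_1,y_2,\dots$ determine the answers, because $Wv_j=\sum_{i\le j}y_iy_i^\top v_j$, and we take them as the transcript. For fixed $u$, define
\[
P_j=I-\sum_{i\le j}v_iv_i^\top,\qquad u_j=P_ju,\qquad a_j=u^\top v_j,\qquad\frac1{\theta_j}=\frac1\theta+\sum_{i\le j}a_i^2 .
\]
By induction, the residual covariance after $j$ steps is $\Sigma_j=P_j+\theta_ju_ju_j^\top$. Indeed, $\sigma_j^2=1+\theta_{j-1}a_j^2=\theta_{j-1}/\theta_j$ and $\sigma_j^{-2}\Sigma_{j-1}v_j=v_j+\theta_ja_ju_j$, and substitution into the formula for $\Sigma'$ gives $\Sigma_j$. Conditionally on $u$ and the past, we thus have
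\begin{equation}\label{eq:true}
y_j=\rho_jv_j+h_j,\qquad\rho_j^2\sim\sigma_j^2\chi^2_{m-j+1},\qquad h_j\mid\rho_j\sim N(\rho_j\theta_ja_ju_j,\Sigma_j).
\end{equation}

\subsection{An Intermediate Model}
Define a \emph{hybrid model} by
\begin{equation}\label{eq:hyb}
y_j=\rho_jv_j+P_jg_j,\qquad\rho_j^2\sim\chi^2_{m-j+1},\qquad g_j\sim N(0,I+\theta uu^\top),
\end{equation}
where all $\rho_j$ and $g_j$, $j\le q$, are independent given $u$. With $\theta=0$, this is the null transcript.

We compare the hybrid and null models by the second moment method, as is usual for spiked covariance models \cite{pwbm}. The matrix $\Gamma=(g_1,\dots,g_q)$ can be written as $Z+\sqrt\theta\,Rue^\top$, where $Z$ is standard Gaussian, $R^2\sim\chi_q^2$, and $e$ is a uniform unit vector in $\R^q$. Given $R$, the second moment of its likelihood ratio with respect to $Z$ is
\[
\E\exp\big(\theta R^2\langle u,u'\rangle\langle e,e'\rangle\big)\le\Big(1-\frac{\theta^2R^4}{mq}\Big)^{-1/2}
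\]
whenever $\theta^2R^4<mq$, where primes denote independent copies. The inequality holds because the moment generating functions of the two inner products are dominated by those of $N(0,1/m)$ and $N(0,1/q)$. With probability at least $0.99$ we have $R^2\le100q$, and then the right side is at most $(1-10^4c)^{-1/2}$. For small $c$, the laws of $\Gamma$ and $Z$ are therefore within $0.02$ in total variation, and so are the hybrid and null transcripts.

Next we bound the Kullback--Leibler divergence of step \eqref{eq:hyb} relative to step \eqref{eq:true}, given $u$ and the past. It has three parts. The variable $\rho_j$ contributes
\[
\tfrac12(m-j+1)(\ln\sigma_j^2+\sigma_j^{-2}-1)\le\tfrac12m\theta a_j^2 .
\]
The difference between the Gaussian means contributes
\[
\tfrac12\E\rho_j^2\cdot\frac{\theta_j^2a_j^2\|u_j\|^2}{1+\theta_j\|u_j\|^2}\le\tfrac12m\theta a_j^2 .
\]
The covariances differ only along $u_j$, by the factor $x=(1+\theta\|u_j\|^2)/(1+\theta_j\|u_j\|^2)\in[1,\theta/\theta_j]$. They contribute $\frac12(x-1-\ln x)\le\frac12\theta\sum_{i\le j}a_i^2$. By the chain rule and $q\le m$, the divergence of the hybrid transcript relative to the planted one satisfies
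\begin{equation}\label{eq:kl}
\mathrm{KL}\le2m\theta\;\E_{\mathrm{hyb}}\sum_j(u^\top v_j)^2 .
\end{equation}

\subsection{The Queries Do Not Align with $u$}
In the hybrid model the queries are functions of $\Gamma$ and the $\rho_j$, and the latter are independent of $(u,\Gamma)$. Let $\Gamma_b\in\R^{m\times q}$ consist of the rows in class $b$. Given $\Gamma$, the vector $u$ has density proportional to $\exp(\frac12u^\top Ju)$ on the unit sphere of $\R^m$, where $J=\frac{\theta}{1+\theta}\Gamma_b\Gamma_b^\top$.

Use an eigenbasis of $J$, with eigenvalues $J_i$, and let $u(i)$ be the coordinates of $u$ in this basis. By sign symmetry, $\E[uu^\top\mid\Gamma]$ is diagonal. The tangent field $u(i)(e_i-u(i)u)$ has divergence $1-mu(i)^2$ on the sphere, so integration by parts gives
\begin{equation}\label{eq:ibp}
1=\E\big[u(i)^2(m-J_i+u^\top Ju)\mid\Gamma\big]\ge(m-\|J\|)\,\E[u(i)^2\mid\Gamma].
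\end{equation}

The matrix $\Gamma_b^\top\Gamma_b$ is distributed as $Z'^\top Z'+(1+\theta)gg^\top$, where $Z'\in\R^{(m-1)\times q}$ and $g\in\R^q$ are standard Gaussian. Apply Lemma~\ref{le:known}(c) to both with $x=\sqrt{cm}/\theta\ge\sqrt q$. Outside an event of probability at most $2\exp(-\frac c2\ln^2m)=o(1/(m\theta))$, and for small $c$,
\[
\|\Gamma_b\|^2\le(\sqrt m+2x)^2+4(1+\theta)x^2\le m+\frac m{2\theta}.
\]
In that case $m-\|J\|\ge m/(2+2\theta)\ge m/(4\theta)$, and \eqref{eq:ibp} gives $\E[uu^\top\mid\Gamma]\preceq(4\theta/m)\Pi_b$. On the exceptional event we use $\sum_j(u^\top v_j)^2\le1$. The truncation never reaches \eqref{eq:budget}, so \eqref{eq:kl} yields
\[
\mathrm{KL}\le2m\theta\cdot\frac{4\theta}m\cdot\frac{100q}m+o(1)\le800c+o(1).
\]
By Pinsker's inequality, the hybrid and planted transcripts are within $0.02$ in total variation when $c$ is small and $m$ is large. Adding the distance between the hybrid and null transcripts gives $0.04$. \hfill$\square$

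\end{document}
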